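# Primal Recovery for Block-Structured Mixed-Integer Programs: a Short Proof of a Corrected Performance Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*— Vujanic, Mohajerin Esfahani, Goulart and Morari solve mixed-integer programs with $m$ coupling constraints by averaging the inner solutions of a dual subgradient method and then repairing a few subsystems. We give a short, self-contained proof of their guarantee. The subsystems are compact, can stay idle and never produce resources, and the convexified problem has a unique optimizer. Then the solution recovered from the limit of the averages is feasible, and it loses at most $m$ times the largest profit of one subsystem. One inequality, summed by parts, replaces the usual verification of optimality conditions. Strong duality, complementary slackness and the Shapley–Folkman theorem are not used. Two examples show that the original statement needs a sign correction and must be read in the limit.**

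## I. Introduction

We consider the program

$$\left\{\begin{array}{ll} \underset{x}{\text{minimize}} & \sum_{i\in I} c_i^\top x_i \\ \text{subject to} & \sum_{i\in I} H_i x_i \leq b \\ & x_i \in X_i \qquad \forall i \in I, \end{array}\right. \tag{$\mathcal P$}$$

where $I$ is finite, $b\in\mathbb R^m$, and each subsystem $X_i=\{x\in\mathbb R^{r_i}\times\mathbb Z^{z_i} \mid A_ix\le d_i\}$ is nonempty and compact. Compactness is tacit in [1] and explicit in its sequel [2]. Knapsack, generator scheduling and partial shipment problems take this form, typically with $|I|$ far larger than $m$.

Pricing the shared resources splits $\mathcal P$ into $|I|$ small problems, but their solutions need not respect the budget $b$. The remedy of [1] is to average these solutions over the iterations, keep the averages that are locally feasible, and reoptimize the rest. The main theorem of that paper [1, Thm. 3] asserts that the outcome is feasible, with a loss that does not grow with $|I|$.

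### *Earlier Proofs and Present Contribution*

The guarantee rests on two facts.

The first is that a vertex of the convexified problem is locally feasible in almost all subsystems. In [1] this is derived, with $m+1$ exceptions, from the Shapley–Folkman theorem, in the tradition of [3]. The count $m$ appears in [2], [4]. The shortest proof we know is the linear dependence argument of [5, Lemma 5], which we reproduce.

The second is that the averages converge to the convexified optimum. This is the longer part, and [1] takes it from [6], leaving the details to an online note that we have not seen. The scheme goes back to Shor [7]. The proofs we know that cover harmonic steps with equal weights [6], [8]–[10] first obtain a dual limit $\lambda^\star$ and then verify optimality conditions one at a time:

1. a limit of the averages minimizes the Lagrangian at $\lambda^\star$;
2. it satisfies the coupling constraints, by a separate estimate;
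3. it satisfies complementary slackness, because the projection is eventually inactive on the positive coordinates of $\lambda^\star$.

The link to the convexified problem is supplied by strong duality [11]. Our contributions are the following.

- We replace these three verifications by a single summation of the inequality that already gives dual convergence. Strong duality comes out as a consequence. The only optimization theorem we invoke is that a feasible linear program with bounded objective attains its optimum [12].
- Under the two assumptions of [1], we prove the guarantee for the limit of the averages, with the sign corrected and with the sharp factor $m$ in place of $m+1$. If inner solutions are vertices, a modified selection rule achieves the same bound after finitely many iterations.

The tools are old. The one-step inequality and the dual convergence argument are classical, see [6]. Bounding the Lagrangian against a free multiplier is familiar when the weights are proportional to the steps, so that the sum telescopes [13]; see [14], [15, Prop. 2.4] for related estimates. Summation by parts is the device behind Kronecker's lemma, and it is used for the feasibility estimate in [8], [10]. What is new, to our knowledge, is their combination into a one-step proof of primal convergence for this scheme.

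Section II treats the convexification and the averages, Section III the guarantee, and Section IV the two examples. All proofs are in the Appendix.

### *Notation*

We write $c^\top x=\sum_i c_i^\top x_i$, $Hx=\sum_i H_ix_i$ and $X=\prod_i X_i$. The optimal value of a problem $\mathcal A$ is $J^\star_{\mathcal A}$. The vertices of $\operatorname{conv}(X_i)$ form the set $\operatorname{vert}(X_i)$. Vector inequalities are componentwise, norms are Euclidean, and $[k]$ marks the $k$-th iterate.

## II. The convexified problem and its recovery from the dual

The Lagrangian and the dual function are

$$L(x,\lambda)=c^\top x+\lambda^\top(Hx-b),\qquad d(\lambda)=\min_{x\in X}L(x,\lambda).$$

The dual problem $\mathcal D$ is to maximize $d$ over $\lambda\ge0$. A minimizer in the definition of $d(\lambda)$ is called an *inner solution*, and it can be computed subsystem by subsystem.

### A. Vertices of the convexification

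Throughout, we assume that the following relaxation is feasible:

$$\text{minimize } c^\top x\quad\text{subject to}\quad Hx\le b,\quad x_i\in\operatorname{conv}(X_i)\ \ \forall i\in I. \tag{$\mathcal P_{\rm LP}$}$$

The integer coordinates take finitely many values, so $X_i$ is a finite union of polytopes. Hence $\operatorname{conv}(X_i)$ is a polytope and $\operatorname{vert}(X_i)\subseteq X_i$.

*Theorem 1 ([2], [4], [5]):* If $\tilde x$ is a vertex of the feasible set of $\mathcal P_{\rm LP}$, then $\tilde x_i\in\operatorname{vert}(X_i)$ for all but at most $m$ indices $i$.

*Proof:* See Appendix A. ∎

### B. Convergence of the averages

Fix $\alpha>0$ and $\lambda^{[1]}\ge0$. Let $x^{[k]}$ be any inner solution at $\lambda^{[k]}$, and set

$$\lambda^{[k+1]}=\mathrm P_+\Big(\lambda^{[k]}+\frac{\alpha}{k}\,(Hx^{[k]}-b)\Big),\qquad \bar x^{[k]}=\frac1k\sum_{j=1}^k x^{[j]}, \tag{1}$$

where $\mathrm P_+$ is the projection onto $\mathbb R^m_+$.

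*Assumption 1:* $\mathcal P_{\rm LP}$ has exactly one optimizer, $x^\star$.

*Theorem 2 (convergence):* The sequence $\lambda^{[k]}$ converges to an optimizer of $\mathcal D$. Every accumulation point of $\bar x^{[k]}$ solves $\mathcal P_{\rm LP}$, and $J^\star_{\mathcal D}=J^\star_{\mathcal P_{\rm LP}}$. Under Assumption 1, $\bar x^{[k]}\to x^\star$.

*Proof:* See Appendix B. ∎

The idea is to test the averages against *every* multiplier $\mu\ge0$, optimal or not. We show that $L(\bar x^{[k]},\mu)$ exceeds $J^\star_{\mathcal D}$ by at most the difference between the running mean of a convergent sequence and its next term. That difference vanishes. Large $\mu$ then gives feasibility, and $\mu=0$ gives optimality.

## III. The recovery algorithm and its guarantee

*Assumption 2:* Each $X_i$ contains $0$, and $H_ix_i\ge0$ on $X_i$.

The method of [1] runs the iteration until the averages have settled. We make this precise by passing to the limit.

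**Algorithm 1** (recovery method of [1])

1. *Averaging.* Run (1) from $\lambda^{[1]}=0$, and let $\bar x=\lim_k\bar x^{[k]}$.
2. *Selection.* Put $I_1=\{i\mid\bar x_i\in X_i\}$ and $I_2=I\setminus I_1$. Fix $\hat x_i=\bar x_i$ for $i\in I_1$.
3. *Repair.* Let $(\hat x_i)_{i\in I_2}$ solve

$$\min\Big\{\sum_{i\in I_2}c_i^\top x_i\ \Big|\ \sum_{i\in I_2}H_ix_i\le b-\sum_{i\in I_1}H_i\hat x_i,\ \ x_i\in X_i\ \ \forall i\in I_2\Big\}. \tag{$\mathcal P_{\rm FIX}$}$$

The largest profit available to a single subsystem is

$$\Gamma=\max_{i\in I}\max_{x_i\in X_i}\,(-c_i^\top x_i).$$

*Theorem 3 (performance):* Under Assumptions 1 and 2, Algorithm 1 is well defined and $|I_2|\le m$. Its output $\hat x$ is feasible for $\mathcal P$, and

$$c^\top\hat x-J^\star_{\mathcal P}\ \le\ c^\top\hat x-J^\star_{\mathcal P_{\rm LP}}\ \le\ m\,\Gamma. \tag{2}$$

The same holds if the repair step is replaced by $\hat x_i=0$ for $i\in I_2$.

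*Proof:* See Appendix C. ∎

In particular, the relative loss vanishes along any family of such instances with $m\Gamma$ bounded and $|J^\star_{\mathcal P}|\to\infty$.

*Remark 1:* The bound printed in [1, Eq. (8)] is $(m+1)\max_i\max_{x_i\in X_i}c_i^\top x_i$. This has the sign appropriate to maximization, and for minimization it is false (Example 1). With the sign corrected it reads $(m+1)\Gamma$, which (2) improves.

The selection test cannot simply be applied to a finite average (Example 2). Counting repetitions instead gives a finite version.

*Corollary 1 (finitely many iterations):* Let Assumptions 1 and 2 hold, and choose all inner solutions with $x_i^{[k]}\in\operatorname{vert}(X_i)$. After $K$ iterations, let $v_i$ be a most frequent value among $x_i^{[1]},\dots,x_i^{[K]}$, and let $f_i$ be its relative frequency. Let $I_2$ consist of the $\min(m,|I|)$ indices with smallest $f_i$, fix $\hat x_i=v_i$ elsewhere, and perform the repair step. For all sufficiently large $K$, the output is feasible for $\mathcal P$ and satisfies (2).

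*Proof:* See Appendix C. ∎

We give no bound on how large $K$ must be.

## IV. Two Examples: Sharpness and the Need for Corrections

Both examples satisfy Assumptions 1 and 2.

*Example 1 (the sign and the constant):* For $0<\varepsilon<1/2$, minimize $-2\varepsilon x_1-x_2$ subject to $\varepsilon x_1+x_2\le1$, with $X_1=X_2=\{0,1\}$. Here $x^\star=(1,1-\varepsilon)$, so Algorithm 1 returns $(1,0)$, whereas $(0,1)$ is optimal. The loss is $1-2\varepsilon>0$, but the bound printed in [1] equals $0$.

Taking $m$ independent copies gives a loss of $m(1-2\varepsilon)$ with $\Gamma=1$. Hence the factor $m$ in (2) cannot be lowered.

*Example 2 (the limit):* Minimize $-x_1$ subject to $x_1\le0$, with $X_1=[0,1]$. The first inner solution is $1$, so $\bar x_1^{[K]}\ge1/K$ for every $K$. Each finite average passes the test $\bar x_1^{[K]}\in X_1$ and violates the coupling constraint. Thus [1, Thm. 3], read literally with a finite iteration count, fails here for every count.

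## Appendix

### A. Proof of Theorem 1

We follow [5, Lemma 5]. Suppose that $m+1$ blocks $\tilde x_i$ are not vertices. For each of them choose $u_i\ne0$ with $\tilde x_i\pm u_i\in\operatorname{conv}(X_i)$. The $m+1$ vectors $H_iu_i\in\mathbb R^m$ are linearly dependent, say $\sum_i t_iH_iu_i=0$ with $\max_i|t_i|=1$. Let $w$ have blocks $t_iu_i$ at these indices and $0$ elsewhere. Then $w\neq0$ and both $\tilde x\pm w$ are feasible, so $\tilde x$ is not a vertex. ∎

### B. Proof of Theorem 2

For $x$ feasible in $\mathcal P_{\rm LP}$ and $\lambda\ge0$ we have $d(\lambda)\le L(x,\lambda)\le c^\top x$. Hence $J^\star_{\mathcal D}\le J^\star_{\mathcal P_{\rm LP}}$. Also, $d$ is the minimum of finitely many affine functions, one per vertex of $\operatorname{conv}(X)$. So $d$ is continuous, and $\mathcal D$ is a feasible, bounded linear program, which has an optimizer.

*The inequality.* Let $G=\max_{x\in X}\|Hx-b\|$. For $\mu\ge0$, put

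$$W_k(\mu)=\frac{\|\lambda^{[k]}-\mu\|^2}{2\alpha}+\frac{\alpha G^2}{2}\sum_{j\ge k}\frac1{j^2}.$$

Projection does not increase the distance to $\mu$, so

$$\|\lambda^{[k+1]}-\mu\|^2\le\|\lambda^{[k]}-\mu\|^2+\frac{2\alpha}{k}(\lambda^{[k]}-\mu)^\top(Hx^{[k]}-b)+\frac{\alpha^2G^2}{k^2}.$$

The inner product equals $d(\lambda^{[k]})-L(x^{[k]},\mu)$. Therefore

$$L(x^{[k]},\mu)-d(\lambda^{[k]})\ \le\ k\,\big(W_k(\mu)-W_{k+1}(\mu)\big)\qquad\text{for all }\mu\ge0. \tag{3}$$

*Dual convergence.* If $\mu$ is a dual optimizer, the left side of (3) is at least $J^\star_{\mathcal D}-d(\lambda^{[k]})\ge0$. So $W_k(\mu)$ is nonincreasing, $\lambda^{[k]}$ is bounded, and

$$\sum_k \frac{J^\star_{\mathcal D}-d(\lambda^{[k]})}{k}\le W_1(\mu).$$

Since $\sum_k 1/k=\infty$, there is a subsequence along which $d(\lambda^{[k]})\to J^\star_{\mathcal D}$ and $\lambda^{[k]}$ converges. Its limit $\lambda^\star$ is a dual optimizer. Then $W_k(\lambda^\star)$ is nonincreasing and tends to $0$ along that subsequence, so $\lambda^{[k]}\to\lambda^\star$.

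*Primal convergence.* Now take any $\mu\ge0$. The sequence $W_k(\mu)$ converges, because $\lambda^{[k]}$ does. Average (3) over $k=1,\dots,K$, using that $L$ is affine in $x$ and that $d(\lambda^{[k]})\le J^\star_{\mathcal D}$:

$$L(\bar x^{[K]},\mu)-J^\star_{\mathcal D}\ \le\ \frac1K\sum_{k=1}^K W_k(\mu)-W_{K+1}(\mu)\ \longrightarrow\ 0 .$$

The averages lie in the compact set $\prod_i\operatorname{conv}(X_i)$, and every accumulation point $y$ therefore satisfies

$$c^\top y+\mu^\top(Hy-b)\le J^\star_{\mathcal D}\qquad\text{for all }\mu\ge0.$$

Letting one coordinate of $\mu$ grow at a time gives $Hy\le b$. Taking $\mu=0$ gives $c^\top y\le J^\star_{\mathcal D}\le J^\star_{\mathcal P_{\rm LP}}$. So $y$ solves $\mathcal P_{\rm LP}$, and the two optimal values agree. Under Assumption 1 the only accumulation point is $x^\star$, whence $\bar x^{[k]}\to x^\star$. ∎

### C. Proofs of Theorem 3 and Corollary 1

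*Proof of Theorem 3:* By Theorem 2, $\bar x=x^\star$. A unique optimizer of a linear objective is a vertex, so $|I_2|\le m$ by Theorem 1.

Let $z$ equal $x^\star$ on $I_1$ and $0$ on $I_2$. Assumption 2 gives $z\in X$ and, by convexity, $H_ix_i^\star\ge0$ for all $i$. Hence $Hz\le Hx^\star\le b$, and $z$ is feasible for $\mathcal P$.

Thus $0$ is feasible for $\mathcal P_{\rm FIX}$, which has an optimizer by compactness. The resulting $\hat x$ is feasible for $\mathcal P$, and

$$c^\top\hat x\ \le\ c^\top z\ =\ J^\star_{\mathcal P_{\rm LP}}-\sum_{i\in I_2}c_i^\top x_i^\star\ \le\ J^\star_{\mathcal P_{\rm LP}}+m\Gamma .$$

The last step uses $-c_i^\top x_i^\star\le\Gamma$ and $\Gamma\ge0$. Since $J^\star_{\mathcal P_{\rm LP}}\le J^\star_{\mathcal P}$, this proves (2) for both $\hat x$ and $z$. ∎

*Proof of Corollary 1:* Suppose first that $x_i^\star\in\operatorname{vert}(X_i)$. Choose $a$ with $a^\top(v-x_i^\star)\ge1$ for every other vertex $v$. The fraction of iterations with $x_i^{[k]}\ne x_i^\star$ is at most $a^\top(\bar x_i^{[K]}-x_i^\star)$, which tends to $0$ by Theorem 2. So $f_i\to1$, and eventually $v_i=x_i^\star$.

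If instead $x_i^\star\notin\operatorname{vert}(X_i)$, then

$$(1-f_i)\operatorname{diam}(X_i)\ \ge\ \|\bar x_i^{[K]}-v_i\|\ \ge\ \operatorname{dist}\big(\bar x_i^{[K]},\operatorname{vert}(X_i)\big).$$

The right side has a positive limit, so $\limsup_K f_i<1$.

By Theorem 1, at most $m$ indices are of the second kind. For large $K$ they all belong to $I_2$, and $\hat x_i=x_i^\star\in X_i$ outside $I_2$. The argument with $z$ in the preceding proof then applies unchanged. ∎

## References

[1] R. Vujanic, P. Mohajerin Esfahani, P. Goulart and M. Morari. Large scale mixed-integer optimization: a solution method with supply chain applications. *Mediterranean Conference on Control and Automation*, 2014.

[2] R. Vujanic, P. Mohajerin Esfahani, P. Goulart, S. Mariéthoz and M. Morari. A decomposition method for large scale MILPs, with performance guarantees and a power system application. *Automatica*, 67, 2016. arXiv:1411.1973.

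[3] J. P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1(3):225–245, 1976.

[4] M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. *Comput. Optim. Appl.*, 64, 2016. arXiv:1410.4158.

[5] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. *SODA*, 2021. arXiv:2002.07745.

[6] K. M. Anstreicher and L. A. Wolsey. Two "well-known" properties of subgradient optimization. *Math. Program.*, 120(1):213–220, 2009.

[7] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[8] H. D. Sherali and G. Choi. Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs. *Oper. Res. Lett.*, 19(3):105–113, 1996.

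[9] T. Larsson, M. Patriksson and A.-B. Strömberg. Ergodic, primal convergence in dual subgradient schemes for convex programming. *Math. Program.*, 86:283–312, 1999.

[10] E. Gustavsson, M. Patriksson and A.-B. Strömberg. Primal convergence from dual subgradient methods for convex optimization. *Math. Program.*, 150:365–390, 2015.

[11] A. M. Geoffrion. Lagrangean relaxation for integer programming. *Math. Program. Study*, 2:82–114, 1974.

[12] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[13] Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 120(1):221–259, 2009.

[14] A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.*, 19(4):1757–1780, 2009.

[15] B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret and F. Bach. Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637, 2026.
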